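# Drift Amplification in the Kullback–Leibler Barycentre of Diffusions with Bounded Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the drift of the Kullback–Leibler barycentre of diffusion models can be when every expert proposes a Lipschitz drift of length at most one. For unit volatility, we show that the worst case over experts, times and states is $(1+o(1))\log^2T$ on a horizon $T$, uniformly in the dimension $d$. For time-homogeneous experts with unit volatility, it is $(1+o(1))\log^2\min(T,d)$ as $\min(T,d)\to\infty$, and in dimension one its supremum over all horizons is exactly $3$. The upper bounds come from a dimension-free entropy inequality, and the lower bounds from explicit, nearly unanimous experts. We close with experts who share a variable covariance between $I$ and $\kappa^2I$. In fixed dimension, and with coefficients that are $1$-Lipschitz in space, the worst case is then $T^{\sqrt{1-\kappa^{-2}}+o(1)}$.

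**Keywords.** Kullback–Leibler barycentre, model combination, gradient estimate, Föllmer drift, logarithmic Sobolev inequality

## 1. Introduction

An agent who combines several models may expect the result to respect what all of them agree on. If no expert believes that the drift of a process exceeds one, then neither does the model with the average drift. Nor does the arithmetic mixture of the experts' laws, whose drift is a posterior average; see, e.g., [16].

Jaimungal and Pesenti [9] combine diffusion models by minimising the weighted Kullback–Leibler (KL) divergence to the experts. The drift of their barycentre is the average drift plus a correction that steers the process away from future disagreement. This work asks how far the correction can take the barycentre beyond its experts. The question is relevant in practice, as the experts in the implied volatility application of [9] have bounded drifts by construction, while the combined drift has to be learnt and simulated.

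We treat the pure barycentre, without constraints, of experts whose drifts are Lipschitz and bounded by one. There are three results. First, for unit volatility, the largest possible barycentre drift is asymptotic to $\log^2T$, with leading constant one, in every dimension. Second, if the experts are also time-homogeneous, the dimension caps the horizon and the answer becomes $\log^2\min(T,d)$. On the line, the best horizon-free bound is then $3$. Third, for a common volatility that depends on time and state, is Lipschitz in space and has a given ellipticity ratio, the growth in fixed dimension is polynomial, and we identify the exponent. All three are worst-case statements, and the extremal experts depend on $T$ and $d$.

The closest earlier work is by Khanin, Khmelev and Sobolevskiĭ [10]. They show that minimisers of $\int(\frac12|\dot x|^2-U(t,x))\,dt$, with $U$ and $\nabla U$ bounded, have worst-case speed of order $\log T$, with different constants in the two directions. We borrow two ideas from them: comparing a minimiser with a chord, and attracting it with a moving step. Their problem has no noise, and in the time-homogeneous case conservation of energy bounds the speed in all dimensions. Here the chord is replaced by Föllmer's process [6, 11], and the noise makes the time-homogeneous answer grow with the dimension.

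Analytically, our results are estimates of $\nabla\log\omega$ for a positive solution $\omega$ of a linear equation. Parabolic Lipschitz estimates with horizon-dependent constants are given in [13]. Elliptic logarithmic gradient estimates that are optimal in the size of the coefficients, in fixed dimension, are given in [15]. We are not aware of earlier results on the sharp dependence on horizon or dimension. Our third result adapts the reverse Hölder method of Cardaliaguet [3] and Cannarsa and Cardaliaguet [2].

Section 2 sets up the problem. Section 3 treats unit volatility, Section 4 time-homogeneous experts, and Section 5 variable volatility.

## 2. The barycentre and its drift

### 2.1. Experts' models and the worst case

Fix $K\ge2$ and weights $\pi_k>0$ summing to one. Expert $k$ models a process in $\mathbb R^d$ on $[0,T]$ by
$$dX_t=\mu^{(k)}(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad \Sigma:=\sigma\sigma^\intercal .$$

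**Assumption 2.1 (Bounded experts).** The functions $\mu^{(k)}$ and $\sigma$ are Lipschitz in $(t,x)$, $|\mu^{(k)}|\le1$, and $I\le\Sigma\le\kappa^2I$.

Let $\bar\mu:=\sum_k\pi_k\mu^{(k)}$ and $\varsigma:=\frac12\sum_k\pi_k|\sigma^{-1}(\mu^{(k)}-\bar\mu)|^2\in[0,\frac12]$. Writing $\bar{\mathbb E}$ for expectation under the model with drift $\bar\mu$, set
$$\omega(t,x):=e^{-L(t,x)}:=\bar{\mathbb E}_{t,x}\Big[e^{-\int_t^T\varsigma(r,X_r)\,dr}\Big].\tag{2.1}$$
By linear parabolic theory [7], $\omega\in C_b^{1,2}$. Since $\omega\ge e^{-T/2}$, the number
$$P:=\sup_{t,x}|\nabla L(t,x)|$$
is finite. By [9, Section 3], the measure minimising the weighted KL divergence to the experts is then the diffusion with volatility $\sigma$ and drift
$$\theta=\bar\mu-\Sigma\nabla L .$$
In particular $P-1\le\sup|\theta|\le\kappa^2P+1$.

**Definition 2.2 (Worst-case drift).** Let $\Theta(T,d)$ be the supremum of $|\theta(t,x)|$ over all $(t,x)$ and all experts satisfying Assumption 2.1 with $\sigma=I$. Let $\Theta_{\rm hom}(T,d)$ be the same supremum over drifts that do not depend on time. Let $\Theta_\kappa(T,d)$ be the supremum under Assumption 2.1 when $\Sigma$ and the $\mu^{(k)}$ are $1$-Lipschitz in $x$.

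These quantities are nondecreasing in $T$ and $d$, because one may prolong the models backwards in time or append Brownian coordinates. By Brownian scaling, the worst case for $\sigma=I$ and drifts bounded by $M$ is $M\Theta(M^2T,d)$, and likewise for $\Theta_{\rm hom}$.

### 2.2. Estimates for the value function

The function $L$ solves
$$\partial_tL+\tfrac12{\rm Tr}(\Sigma\nabla^2L)+\bar\mu\cdot\nabla L-\tfrac12\nabla L\cdot\Sigma\nabla L+\varsigma=0,\qquad L(T,\cdot)=0.\tag{2.2}$$
Suppose that $dX=u\,dr+\sigma\,dW$ with $X_t=x$ and $u$ adapted and square integrable. Itô's formula gives
$$L(t,x)\le\mathbb E\Big[\int_t^{t+s}\tfrac12\sum_k\pi_k\big|\sigma^{-1}(u-\mu^{(k)})\big|^2dr+L(t+s,X_{t+s})\Big],\tag{2.3}$$
with equality for $u=\theta$. We call the integrand the running cost.

In all upper bounds on $P$ we may assume that the coefficients are smooth with bounded derivatives. Indeed, mollifying $\mu^{(k)}$ and $\Sigma$ preserves each class in Definition 2.2, the value functions converge pointwise, and Lipschitz bounds pass to the limit.

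To estimate $\nabla L$ at a given point, we translate that point to $(0,0)$, denote the remaining horizon by $T'\le T$, and start the barycentre there. With $\|\cdot\|$ the $L^2$ norm under its law, define
$$a(s):=\|\theta(s,X_s)\|,\qquad m(s):=\frac1s\int_0^sa,\qquad A(s):=\Big(\frac1s\int_0^sa^2\Big)^{1/2},\qquad B(s):=\frac1s\int_0^sA .$$
Then $m\le A$. Minkowski's inequality and equality in (2.3) give
$$\|X_s\|\le sm(s)+\kappa\sqrt{ds},\qquad \frac{s}{2\kappa^2}(A(s)-1)_+^2\le L(0,0)-\mathbb E L(s,X_s)\le\frac{T'}2.\tag{2.4}$$

**Lemma 2.3 (Cost of steering).** *Let Assumption 2.1 hold and put $\ell(s):=\log(e+(1+P)^2s)$. For $0<s\le T'$ and $y\in\mathbb R^d$,*
$$L(0,0)-L(s,y)\le\frac12\Big(\frac{|y|}{\sqrt s}+\sqrt s+2\kappa\sqrt{d\,\ell(s)}\Big)^2 .$$

*Proof.* Let $h=(1+P)^{-2}$ and $Z_r=X_r-ry/s$, and use the control $u_r=y/s-Z_r/(s+h-r)$. Then
$$Z_r=(s+h-r)\int_0^r\frac{\sigma\,dW_q}{s+h-q},\qquad \mathbb E|Z_r|^2\le\kappa^2d\,(s+h-r).$$
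The running cost is at most $\frac12(|u|+1)^2$, so its expected integral is at most $\frac12\big(|y|/\sqrt s+\sqrt s+\kappa\sqrt{d\ell(s)}\big)^2$. Moreover,
$$\mathbb EL(s,X_s)-L(s,y)\le P\kappa\sqrt{dh}\le\kappa^2d\,\ell(s).$$
Inserting both bounds in (2.3) proves the claim. ∎

## 3. The case of unit volatility

In this section and the next, $\sigma=I$ and $\kappa=1$. Constants $C$ depend at most on the weights.

**Theorem 3.1 (Growth in the horizon).** *For all $d\ge1$ and $T\ge3$,*
$$\big|\sqrt{\Theta(T,d)}-\log T\big|\le C\log\log T .$$

The two inequalities are proved in the following subsections.

### 3.1. The upper bound

On its own, (2.4) only gives $A(s)\le1+\sqrt{T'/s}$, and hence $B(T')\le3$. The next result turns this power of $T'/s$ into a squared logarithm.

**Proposition 3.2 (Comparison of time scales).** *For $0<r\le s\le T'$,*
$$\sqrt{B(r)}\le\sqrt{B(s)}+\log(s/r).$$

*Proof.* Let $\rho_s$ be the density of the law of $X_s$ with respect to $N(0,sI)$. Define
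$$H(s):=\mathbb E\log\rho_s(X_s),\qquad v(s):=\sqrt{2H(s)/s},\qquad \delta(s):=\|\theta(s,X_s)-\nabla\log\rho_s(X_s)\| .$$

First, reweight Wiener measure on $[0,s]$ by $\rho_s(X_s)$. By Föllmer's theorem [6, 11], the resulting process is a Brownian motion with an adapted drift $u$ satisfying $\mathbb E\int_0^s|u|^2=2H(s)$. At time $s$ it has the same law as the barycentre. Using it in (2.3) gives $L(0,0)-\mathbb EL(s,X_s)\le\frac s2(v(s)+1)^2$. By (2.4),
$$A\le v+2.\tag{3.1}$$

Second, the Fokker–Planck equation and integration by parts give the usual entropy identity
$$H'=\mathbb E[\theta\cdot\nabla\log\rho_s]-\tfrac12\|\nabla\log\rho_s\|^2=\tfrac12(a^2-\delta^2).$$
As $\theta$ is smooth with bounded derivatives, the computation is justified by the two-sided Gaussian bounds on the density of $X_s$ and the Gaussian bounds on its derivatives [1, 7]. Girsanov's theorem gives $H(s)\le\frac12(1+P)^2s$, so $H(0+)=0$. Integrating, and then using (3.1), we obtain $v\le A$ and
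$$\frac1s\int_0^s\delta^2=A(s)^2-v(s)^2\le4A(s).\tag{3.2}$$

Third, the Gaussian logarithmic Sobolev inequality [8] states that $H(s)\le\frac s2\|\nabla\log\rho_s\|^2$. Therefore
$$a\ge\|\nabla\log\rho_s\|-\delta\ge v-\delta\ge A-2-\delta .$$
Averaging over $[0,s]$ and applying (3.2) yields
$$A\ge m\ge B-2-2\sqrt A,\qquad\text{that is,}\qquad B-1\le(\sqrt A+1)^2 .$$

It follows that $B-A\le2\sqrt B$. This is trivial if $B\le4$, and otherwise $A\ge(\sqrt{B-1}-1)^2=B-2\sqrt{B-1}$. Since $sB'=A-B$, we have $(\sqrt{B+\varepsilon})'\ge-1/s$ for every $\varepsilon>0$. Integrate and let $\varepsilon\downarrow0$. ∎

**Lemma 3.3 (From averages to points).** *For $0<s\le T'$,*
$$\sqrt{|\nabla L(0,0)|}\le\sqrt3+\sqrt{B(s)}+\log^+s+4\log(1+P).$$

*Proof.* By (2.2), $|\partial_tL+\frac12\Delta L|\le\frac12(1+P)^2$. In every dimension, the heat semigroup satisfies $|\nabla e^{t\Delta/2}f|\le t^{-1/2}\sup|f|$. Duhamel's formula therefore gives
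$$|\nabla L(0,0)|\le\mathbb E|\nabla L(t,W_t)|+(1+P)^2\sqrt t .$$
By Pinsker's inequality, the laws of $W_t$ and $X_t$ are at total variation distance at most $\frac12(1+P)\sqrt t$. Hence
$$|\nabla L(0,0)|\le a(t)+1+\tfrac32(1+P)^2\sqrt t .$$
For $t\le r:=\min\{s,(1+P)^{-4}\}$ this gives $a(t)\ge|\nabla L(0,0)|-3$. Thus $B(r)\ge|\nabla L(0,0)|-3$, and Proposition 3.2 concludes the proof. ∎

*Proof of the upper bound in Theorem 3.1.* Take $s=T'$ in Lemma 3.3, use $B(T')\le3$, and take the supremum over starting points. Then
$$\sqrt P\le2\sqrt3+\log T+4\log(1+P).$$
This first implies $P\le C\log^2T$. Reinserting that bound gives $\sqrt P\le\log T+8\log\log T+C$. ∎

### 3.2. The lower bound

The experts below push the process away from a moving front, and they disagree slightly behind it. A barycentre that starts behind the front has to catch up with it.

Fix $\xi_k\in[-1,1]$, not all zero, with $\sum_k\pi_k\xi_k=0$. Put $c_\pi:=\frac12\sum_k\pi_k\xi_k^2$ and $\zeta(z):=\min\{1,(1-z)_+\}$. We work in dimension one on a large horizon $N$, and write
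$$\lambda:=\log N,\qquad S:=N\lambda^{-3},\qquad s_0:=\lambda^{20},\qquad s:=s_0+t .$$
For $0<s\le S$, let $w(s)\ge4$ solve
$$\sqrt w+\log(\sqrt w-1)=2+\log(S/s),$$
and for $s\ge S$ let $w(s)=2+2S/s$. Define
$$\gamma(s):=s(w(s)-1),\qquad p:=\gamma'-1,\qquad \Psi(s,x):=\frac{(x+s)^2}{2s},\qquad J(s):=\Psi(s,\gamma(s))=\tfrac12sw^2 .$$

On $(0,S]$, differentiation gives $sw'=2-2\sqrt w$, $p=w-2\sqrt w$ and $J'=\frac12p^2$. On $[S,\infty)$ we have $p=0\le J'$. As $J(S)=8S$,
$$\tfrac12\int_{s_0}^sp^2\le\min\{J(s)-J(s_0),\,8S\}.\tag{3.3}$$
For large $N$ and $s\ge1$, both $w$ and $\gamma'$ lie in $[1,\lambda^2]$. Moreover, $w_0:=w(s_0)$ satisfies $\sqrt{w_0}\ge\lambda-24\log\lambda$.

The experts are
$$\mu^{(k)}(t,x)=1-(2-\xi_k/\lambda)\,\zeta\big(x-\gamma(s)\big).\tag{3.4}$$
They are bounded by $1+1/\lambda$, and we rescale them at the end. All of them equal $1$ where $x\ge\gamma(s)+1$. Where $x\le\gamma(s)$, we have $\bar\mu=-1$ and $\varsigma=\varsigma_0:=c_\pi\lambda^{-2}$.

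**Proposition 3.4 (Moving front).** *For large $N$, the experts (3.4) satisfy $P\ge w_0-2$.*

*Proof.* We may assume $P\le\lambda^2$, as otherwise there is nothing to prove. Let $\Lambda(t):=L(t,\gamma(s))$.

*Step 1: following the front.* Apply (2.3) to $X_t=\gamma(s)+\lambda^{-5}s+W_t$. For each $t$, we have $X_t-\gamma(s)\ge\frac12\lambda^{-5}s$ with probability at least $1-e^{-\lambda^{10}/8}$. On that event the running cost is $\frac12(p+\lambda^{-5})^2$, and it is always at most $C\lambda^4$. Moving the two endpoints onto the front costs at most $P(2\lambda^{-5}s+\sqrt s)\le3\lambda^{-3}s$ in expectation. Hence
$$\Lambda(0)\le\Lambda(t)+\tfrac12\int_{s_0}^sp^2+C\lambda^{-3}s,\qquad 0\le t\le N.\tag{3.5}$$
Taking $t=N$ and using (3.3) gives $\Lambda(0)\le C\lambda^{-3}N\le\varsigma_0N/2$.

*Step 2: starting behind the front.* Start the average drift model at $x_0=\gamma(s_0)-s_0$, and let $\tau$ be the time at which it meets the front. Until then, $X_t=x_0-t+W_t$ and $\varsigma=\varsigma_0$. For large $N$ we have $C\lambda^{-3}\le\varsigma_0\le1$. Thus, on $\{\tau\le N\}$, (3.3) and (3.5) give
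$$e^{-\varsigma_0\tau}\omega(\tau,X_\tau)\le\exp\big\{-\Lambda(0)-J(s_0)+s_0+\Psi(s_0+\tau,X_\tau)\big\}.\tag{3.6}$$
The process $s^{-1/2}\exp\{(x_0+s_0+W_t)^2/(2s)\}$ is a positive local martingale, familiar from [14]. Optional stopping gives
$$\bar{\mathbb E}\big[e^{\Psi(s_0+\tau,X_\tau)};\,\tau\le N\big]\le\sqrt{1+N/s_0}\;e^{\Psi(s_0,x_0)} .$$
Now $J(s_0)-\Psi(s_0,x_0)=s_0(w_0-\frac12)$. The strong Markov property in (2.1) therefore yields
$$e^{\Lambda(0)}\omega(0,x_0)\le e^{-\varsigma_0N/2}+Ne^{-s_0(w_0-3/2)}\le\tfrac12e^{-s_0(w_0-2)}.\tag{3.7}$$
The last step holds for large $N$, because $\log N=o(s_0)$ and $s_0w_0=o(\varsigma_0N)$. The left side of (3.7) is at least $e^{-Ps_0}$, which proves the claim. ∎

*Proof of the lower bound in Theorem 3.1.* It suffices to treat large $T$. Take $N=T/4$. Brownian scaling turns (3.4) into experts bounded by one on a horizon $(1+1/\lambda)^2N\le T$. Hence
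$$\Theta(T,d)\ge\frac{w_0-2}{1+1/\lambda}-1,$$
and the square root of the right side is at least $\log T-C\log\log T$. ∎

The experts in this example are nearly unanimous: their drifts differ by at most $2/\log N$ everywhere.

## 4. Time-homogeneous experts

If the drifts do not depend on time, then (2.1) gives
$$0\le L(t,x)-L(t+h,x)\le h\sup\varsigma,\qquad 0\le h\le T-t.\tag{4.1}$$

### 4.1. The case of one dimension

**Proposition 4.1 (The factor three).** $\sup_T\Theta_{\rm hom}(T,1)=3$.

*Proof.* Fix $t$ and put $\phi=-\partial_xL$, so that $\theta=\bar\mu+\phi$. Since $2\varsigma+\bar\mu^2\le1$, (2.2) and (4.1) give
$$\phi'=2\partial_tL+2\varsigma+\bar\mu^2-(\phi+\bar\mu)^2\le1-(|\phi|-1)_+^2 .$$
Thus $\phi'\le-2\varepsilon$ wherever $|\phi|\ge2+\varepsilon$. A value above $2$ would force $\phi\to\infty$ to the left, and a value below $-2$ would force $\phi\to-\infty$ to the right. As $\phi$ is bounded, $|\phi|\le2$ and $|\theta|\le3$.

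For sharpness, take $\mu^{(k)}(x)=1-(2-\eta\xi_k)\zeta(x/\eta)$ with $\eta>0$ small. As $T\to\infty$, $\omega(0,\cdot)$ decreases to a bounded solution $\omega_\infty$ of $\frac12\omega''+\bar\mu\omega'=\varsigma\omega$. It is positive, since the average drift model escapes to $+\infty$ with positive probability.

On $x\le0$, boundedness forces $\omega_\infty'/\omega_\infty=1+\sqrt{1+2c_\pi\eta^2}$. The Riccati equation for this ratio on $[0,2\eta]$ then gives $\omega_\infty'/\omega_\infty=2+O(\eta)$ there. On $[\eta,2\eta]$ we have $\bar\mu=1$. By the mean value theorem, for large $T$ there is a point of this interval at which $\theta\ge3-O(\eta)$. Rescale by $1+\eta$ and let $\eta\downarrow0$. ∎

### 4.2. The case of high dimension

**Theorem 4.2 (Growth in the dimension).** *If $R:=\min(T,d)\ge3$, then*
$$\big|\sqrt{\Theta_{\rm hom}(T,d)}-\log R\big|\le C\log\log R .$$

For the lower bound, the experts read the time from the squared length of a high-dimensional Brownian motion. Recovering time from many extra variables is an idea used in [12, 5].

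*Proof.* *Upper bound.* By Theorem 3.1 we may assume $T>d$. If $2s\le T'$, then $L(s,\cdot)\ge L(2s,\cdot)$ by (4.1), so a competitor may take twice as long to reach $X_s$. Combining (2.4) with Lemma 2.3 at time $2s$ gives
$$\sqrt s\,(A(s)-1)\le\frac{sA(s)+\sqrt{ds}}{\sqrt{2s}}+\sqrt{2s}+2\sqrt{d\,\ell(2s)} .$$
Consequently $A(s)\le9+11\sqrt{d\,\ell(2s)/s}$.

Put $s_*=d\,\ell(2d)$, and note that $\ell(2s_*)\le2\ell(2d)$. If $T'\ge2s_*$, it follows that $B(s_*)\le41$. If $T'<2s_*$, we use $B(T')\le3$ instead. In both cases Lemma 3.3 applies, and the supremum over starting points gives
$$\sqrt P\le C+\log d+\log\ell(2d)+4\log(1+P)\le C+\log d+\log\log d+5\log(1+P).$$
As before, this implies $\sqrt P\le\log d+C\log\log d$.

*Lower bound.* Keep the notation of Section 3.2 and let $n=\lceil N\lambda^{17}\rceil$. The state is $(x,y)\in\mathbb R\times\mathbb R^n$. The experts give no drift to $y$. They give $x$ the drift (3.4) with $\gamma(s)$ replaced by $\gamma(|y|^2/n)$, where $\gamma$ is now held constant outside $[1,4N]$. These drifts are Lipschitz and time-homogeneous, and $L$ depends on $y$ only through $|y|$. We show that again $P\ge w_0-2$, and we may assume $P\le\lambda^2$.

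Let $Y$ be a Brownian motion in $\mathbb R^n$ with $|Y_0|^2=ns_0$. Define
$$U_t:=\frac{|Y_t|^2}n,\qquad G:=\{|U_t-s|\le\lambda^{-8}s\ \text{ for all }t\le N\},\qquad D:=|Y_0|-\inf_{t\ge0}|Y_t| .$$
We claim that, for large $N$,
$$\mathbb E\big||Y_t|-\sqrt{ns}\big|\le\sqrt{2s},\qquad \mathbb P(G^c)\le e^{-N},\qquad \mathbb Ee^{\lambda^2D}\le2.\tag{4.2}$$

The process $U_t-s$ is a martingale with quadratic variation $\frac4n\int_0^tU$. Its variance is at most $2s^2/n$, which gives the first bound. Until the inequality defining $G$ fails, its quadratic variation is at most $4s^2/n$. The exponential martingale inequality, applied on at most $2\lambda$ dyadic ranges of $s$, gives $\mathbb P(G^c)\le4\lambda e^{-n\lambda^{-16}/32}$ and hence the second bound. The third follows from
$$\mathbb P(D\ge h)=(1-h/|Y_0|)_+^{n-2}\le e^{-2\lambda^2h}.$$

Let $\Lambda(t)$ be the value of $L$ at time $t$ with $x=\gamma(s)$ and $|y|^2=ns$. Repeat Step 1 of Proposition 3.4 with the same control for $x$ and none for $y$. On $G$ the front is displaced by at most $\lambda^{-6}s$, which the margin $\frac12\lambda^{-5}s$ absorbs. The event $G^c$ adds at most $C\lambda^4e^{-N}$ to the mean running cost. Moving $|Y_t|$ to $\sqrt{ns}$ costs at most $P\sqrt{2s}$. So (3.5) holds, and $\Lambda(0)\le\varsigma_0N/2$.

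For Step 2, start at $(x_0,Y_0)$ and let $\tau$ be the first time that $X_t=\gamma(U_t)$. Work on $G\cap\{\tau\le N\}$ and put $s=s_0+\tau$. Let $t'$ be the point of $[0,N]$ nearest to $U_\tau-s_0$. Then $s':=s_0+t'$ lies between $s$ and $U_\tau$, and
$$L(\tau,X_\tau,Y_\tau)\ge L(t',X_\tau,Y_\tau)-\lambda^{-8}s\ge\Lambda(t')-2\lambda^{-4}s-\lambda^2D .$$
The first inequality is (4.1). For the second, $L(t',X_\tau,Y_\tau)=\Lambda(t')$ if $s'=U_\tau$ or $t'=N$. In the remaining case $t'=0$, and we use $|X_\tau-\gamma(s_0)|\le\lambda^{-6}s$ and $0\le|Y_0|-|Y_\tau|\le D$.

On the segment from $(s',\gamma(s'))$ to $(s,X_\tau)$ we have $|\partial_x\Psi|\le C\lambda^2$ and $|\partial_s\Psi|\le C\lambda^4$. Hence $J(s')\le\Psi(s,X_\tau)+C\lambda^{-4}s$. By (3.3) and (3.5) at time $t'$, the bound (3.6) therefore holds on $G\cap\{\tau\le N\}$ with an extra factor $e^{\lambda^2D}$.

The Brownian motion driving $X$ is independent of $Y$, so optional stopping applies conditionally on $Y$. By (4.2), the extra factor and the event $G^c$ at most double the middle expression in (3.7). Thus $P\ge w_0-2$.

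Finally, take $N=R/\log^{18}R$. For large $R$ we have $n+1\le d$ and $4N\le T$, and rescaling as in Section 3.2 completes the proof. ∎

## 5. The case of variable volatility

The logarithmic law fails once the common volatility may depend on time and state.

**Theorem 5.1 (Polynomial growth).** *For fixed $d\ge1$ and $\kappa>1$,*
$$\lim_{T\to\infty}\frac{\log\Theta_\kappa(T,d)}{\log T}=\sqrt{1-\kappa^{-2}} .$$

For $0<\alpha<\frac12$, put $\kappa_\alpha^2:=(1-\alpha)^2/(1-2\alpha)$, so that $\alpha/(1-\alpha)=\sqrt{1-\kappa_\alpha^{-2}}$. This is the relation that governs the sharp reverse Hölder inequality on the line [4]. The example below is a viscous version of the first-order example in [2, Section 5].

*Proof.* Constants may now depend on $d$, $\kappa$ and $\alpha$. We show that $P\le CT^{\alpha/(1-\alpha)}$ whenever $\kappa_\alpha>\kappa$, and that this order is reached whenever $\kappa_\alpha<\kappa$.

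*Upper bound.* Let $\kappa_\alpha>\kappa$, $T\ge1$ and $\ell=\ell(T)$. By (2.4) and Lemma 2.3, $A\le\kappa m+C(1+\sqrt{\ell/s})$. Hence $A^2\le\kappa_\alpha^2m^2+C(1+\ell/s)$.

The function $V:=A^2-(1-\alpha)m^2$ lies between $\alpha A^2$ and $A^2$. From $sm'=a-m$ and $s(A^2)'=a^2-A^2$, we get
$$sV'+2\alpha V=(a-(1-\alpha)m)^2+(1-2\alpha)(\kappa_\alpha^2m^2-A^2)\ge-C(1+\ell/s).$$
Multiply by $s^{2\alpha-1}$ and integrate over $[r,T']$. As $A(T')\le1+\kappa$ by (2.4),
$$A(r)^2\le C\big((T/r)^{2\alpha}+\ell/r\big).\tag{5.1}$$

Let $\mathcal L=\partial_t+\theta\cdot\nabla+\frac12{\rm Tr}(\Sigma\nabla^2)$. Differentiating (2.2) in $x$ gives $|\mathcal L\nabla L|\le C(|\nabla^2L|+(1+P)^2)$. Therefore
$$\mathcal L|\nabla L|^2\ge|\nabla^2L|^2-2P|\mathcal L\nabla L|\ge-C(1+P)^3 .$$
We may assume $P\ge6$. Start at a point where $|\nabla L|\ge P/2$, and let $r=c/P$ with $c$ a small constant. Itô's formula gives $\|\nabla L(t,X_t)\|\ge P/3$ for $t\le\min(r,T')$. Since $\nabla L$ vanishes at the horizon, $r<T'$, and $A(r)\ge P/6$. Now (5.1) reads $P^2\le C((TP)^{2\alpha}+P\ell)$, which implies $P\le CT^{\alpha/(1-\alpha)}$.

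*Lower bound.* Let $\kappa_\alpha<\kappa$ and $d=1$. For a constant $\varepsilon>0$, put
$$\gamma(s)=(\varepsilon T)^\alpha s^{1-\alpha},\qquad s_0=(\varepsilon T)^{-\alpha/(1-\alpha)},\qquad s=s_0+t,\qquad J(s)=\frac{\gamma(s)^2}{2s}.$$
Then $\gamma(s_0)=1$ and $J'=\gamma'^2/(2\kappa_\alpha^2)$. Fix $\varepsilon$ so small that $J(s_0+T)\le c_\pi T/2$ for large $T$. With $\chi=\zeta((x-\gamma(s))/\kappa^2)$, define
$$\Sigma=\kappa^2-(\kappa^2-1)\chi,\qquad\mu^{(k)}=\xi_k\chi .$$
These coefficients are admissible and $\bar\mu=0$. Behind the front, $\Sigma=1$ and $\varsigma=c_\pi$.

Apply (2.3) to $X_t=\gamma(s)+\kappa^2+b+Z_t$, where $b,\beta>0$, $dZ=-\beta Z\,dt+\sigma\,dW$ and $Z_0=0$. Then $\mathbb EZ_t^2\le\kappa^2/(2\beta)$, so $\chi>0$ with probability at most $q:=\kappa^2/(2\beta b^2)$. For any $\eta>0$, the mean running cost is at most
$$\tfrac12(1+\eta)(\kappa^{-2}+q)\gamma'^2+\tfrac14(1+\eta^{-1})\beta\kappa^2+q .$$
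Choose $\eta$ small, then $\beta$ small, then $b$ large, all independently of $T$, so that this is at most $J'+c_\pi/4$. With $\Lambda(t)=L(t,\gamma(s))$, moving the endpoints onto the front gives
$$\Lambda(0)\le\Lambda(t)+J(s)-J(s_0)+\tfrac14c_\pi t+CP .$$
At $t=T$ this shows that $e^{-c_\pi T}\le e^{-\Lambda(0)-J(s_0)+CP}$.

Now start the average drift model at $x=0$. It is a Brownian motion until it meets the front. Stopping the positive local martingale $s^{-1/2}e^{W_t^2/(2s)}$ at that time, as in Proposition 3.4, we obtain
$$e^{-\Lambda(0)-P}\le\omega(0,0)\le\big(1+\sqrt{1+T/s_0}\big)\,e^{-\Lambda(0)-J(s_0)+CP}.$$
Since $J(s_0)=1/(2s_0)$, it follows that $(C+1)P\ge\frac12(\varepsilon T)^{\alpha/(1-\alpha)}-C\log T$. ∎

## 6. Conclusions

The KL barycentre does not inherit a drift bound on which all experts agree, and we have determined by how much it can exceed that bound. With unit volatility, the worst-case factor is asymptotically the squared logarithm of the horizon. For time-homogeneous experts, the smaller of horizon and dimension takes its place. A variable volatility can raise the factor to a power of the horizon. These bounds give a range to which an approximation of the barycentre drift may safely be restricted, and the examples show that the experts' own range is not sufficient. We have not treated the barycentre with expectation constraints, whose drift also depends on the Lagrange multipliers.

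## References

1. D. G. Aronson, *Bounds for the fundamental solution of a parabolic equation*, Bull. Amer. Math. Soc., 73 (1967).
2. P. Cannarsa and P. Cardaliaguet, *Hölder estimates in space-time for viscosity solutions of Hamilton–Jacobi equations*, Comm. Pure Appl. Math., 63 (2010).
3. P. Cardaliaguet, *A note on the regularity of solutions of Hamilton–Jacobi equations with superlinear growth in the gradient variable*, ESAIM Control Optim. Calc. Var., 15 (2009).
4. L. D'Apuzzo and C. Sbordone, *Reverse Hölder inequalities: a sharp result*, Rend. Mat. Appl., 10 (1990).
5. B. Davey, *Parabolic theory as a high-dimensional limit of elliptic theory*, Arch. Ration. Mech. Anal., 228 (2018).
6. H. Föllmer, *Time reversal on Wiener space*, in Lecture Notes in Math. 1158, Springer, 1986.
7. A. Friedman, *Partial Differential Equations of Parabolic Type*, Prentice-Hall, 1964.
8. L. Gross, *Logarithmic Sobolev inequalities*, Amer. J. Math., 97 (1975).
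9. S. Jaimungal and S. M. Pesenti, *Kullback–Leibler barycentre of stochastic processes*, arXiv:2407.04860.
10. K. Khanin, D. Khmelev and A. Sobolevskiĭ, *A blow-up phenomenon in the Hamilton–Jacobi equation in an unbounded domain*, arXiv:math/0312395.
11. J. Lehec, *Representation formula for the entropy and functional inequalities*, Ann. Inst. Henri Poincaré Probab. Stat., 49 (2013).
12. G. Perelman, *The entropy formula for the Ricci flow and its geometric applications*, arXiv:math/0211159.
13. A. Porretta and E. Priola, *Global Lipschitz regularizing effects for linear and nonlinear parabolic equations*, arXiv:1111.1748.
14. H. Robbins and D. Siegmund, *Boundary crossing probabilities for the Wiener process and sample sums*, Ann. Math. Statist., 41 (1970).
15. B. Sirakov and P. Souplet, *Elliptic regularity estimates with optimized constants and applications*, arXiv:2411.19367.
16. J. Vecer, *Geometric and arithmetic likelihood aggregation for diffusions with heterogeneous volatility*, arXiv:2609.09470.
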